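\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Entropy inequalities and dimensions:\\ an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shen proved that a linear inequality for entropies (with at least one term on its smaller side) is valid exactly when subsets of $\mathbb{R}^m$ have a corresponding splitting property, expressed by the Hausdorff and packing dimensions of their projections. We give a short proof that uses neither Kolmogorov complexity nor groups: one direction comes from maximizing a sum of entropies on a finite set, the other from the law of large numbers.
\end{abstract}

\section{Introduction}

\subsection*{Entropy inequalities}

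For an $m$-tuple $x$ and a non-empty set $I\subset\{1,\ldots,m\}$, write $x_I$ for the sub-tuple with indices in $I$. For a set $A$ of $m$-tuples, write $A_I=\{x_I: x\in A\}$ for its projection. If a random $m$-tuple $\xi$ has finitely many values and distribution $p$, then $p_I$ denotes the distribution of $\xi_I$, and its entropy is
\[
H(\xi_I)=H(p_I)=\sum_{y:\,p_I(y)>0} p_I(y)\log\frac1{p_I(y)}.
\]
Entropy is continuous in $p$ and is at most the logarithm of the number of values.

Throughout the paper we fix an inequality
\begin{equation}\label{ineq}
\sum_{I\in\cI}\lambda_I H(\xi_I)\le\sum_{J\in\cJ}\mu_J H(\xi_J)
\end{equation}
with positive real coefficients, indexed by disjoint families $\cI,\cJ$ of non-empty subsets of $\{1,\ldots,m\}$. Call it \emph{valid} if it holds for every $\xi$ with finitely many values. A \emph{splitting} of a set $S$ is a representation $S=\bigcup_{I\in\cI}S^I$. We always assume $\cI\ne\varnothing$, so that splittings exist. Parts may be empty, and overlaps can be removed without harming any bound below. The $I$-projection of $S^I$ is written $S^I_I$.

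Shen~\cite{shen} showed that \eqref{ineq} is valid if and only if, for all sets $S\subset\mathbb{R}^m$ and all reals $a_I\ge0$, the condition
\begin{equation}\label{premise}
\sum_{J\in\cJ}\mu_J\dim_p S_J\le\sum_{I\in\cI}\lambda_I a_I
\end{equation}
guarantees a splitting with $\dim_H S^I_I\le a_I$ for every $I\in\cI$. Here $\dim_p$ and $\dim_H$ are the packing and Hausdorff dimensions. Our aim is to prove both implications directly.

\subsection*{Complexities, groups and other earlier work}

The proof in~\cite{shen} rests on three theorems. Romashchenko's theorem~\cite{hrsv}, relativized to an oracle, turns \eqref{ineq} into an inequality for Kolmogorov complexities. The point-to-set principle of J.~Lutz and N.~Lutz~\cite{lutz} turns complexities into dimensions. For the converse, the theorem of Chan and Yeung~\cite{chan-yeung} supplies a counterexample made of cosets in a finite group. Miyabe~\cite{miyabe} has since given a form of the second theorem that does not involve computability. The proof below needs none of these results.

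Its ingredients have the following sources. Splitting statements for finite sets are due to Romashchenko, Shen and Vereshchagin~\cite{rsv}, who obtained them from complexities, up to polylogarithmic factors. A combinatorial approach through almost uniform parts is in~\cite{anstv}. When all the parts are given the same bound, the lossless splitting in our lemma follows from a greedy argument of Abo Khamis, Ngo and Suciu~\cite[Lemma~4.1]{panda}. For Shannon-type inequalities, the same authors~\cite[Section~4]{express} prove a pointwise inequality like our~\eqref{pointwise} by induction on a derivation, and deduce a splitting from it. We get the pointwise inequality for every valid~\eqref{ineq} from the first-order condition at a maximum. This device is familiar from channel capacity~\cite[Section~4.5]{gallager} and from the entropic form of Brascamp--Lieb inequalities~\cite{lccv}.

The reduction from packing dimension to counting cubes is standard. Fraser~\cite{fraser} uses it for dimension inequalities with one term on the left. Our converse adapts the classical computation of dimension from digit frequencies, due to Eggleston~\cite{eggleston} and Billingsley~\cite{billingsley}.

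\subsection*{Dimensions and cubes}

Fix an integer $N\ge2$ and take all logarithms to base $N$; the validity of \eqref{ineq} does not depend on the base. A \emph{cube of level} $n\ge0$ is a product of intervals of the form $[jN^{-n},(j+1)N^{-n})$, $j\in\mathbb{Z}$. Its \emph{$d$-cost} is $N^{-dn}$. Let $Q_n(x)$ be the cube of level $n$ containing the point $x$, and let $Q_n(E)=\{Q_n(x):x\in E\}$. We regard a cube as a tuple of intervals, so that $Q_n(E)_I=Q_n(E_I)$.

We use the textbook definitions of the two dimensions in terms of cubes:
\begin{itemize}
\item $\dim_H E$ is the infimum of all $d>0$ such that $E$ has countable covers by cubes with arbitrarily small total $d$-cost;
\item $\dim_p E$ is the infimum of all $b>0$ such that $E$ is a countable union of sets $F$, each satisfying $\#Q_n(F)\le N^{bn}$ for all large $n$.
\end{itemize}
They apply to arbitrary sets and do not depend on $N$; see~\cite[Chapters 1--2]{bishop-peres} and~\cite[Chapters 2--3, especially Proposition 3.9]{falconer}. Combining covers shows that a countable union of sets of Hausdorff dimension at most $a$ again has Hausdorff dimension at most $a$.

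Section~\ref{sec:examples} shows the idea on two examples and is not needed for the proofs. Section~\ref{sec:general} derives the splitting property from a valid inequality, and Section~\ref{sec:converse} proves the converse.

\section{Inequalities for finite sets: examples}\label{sec:examples}

Let $A$ be a non-empty finite set of triples. We look at the two inequalities that serve as examples in~\cite{shen}.

\subsection*{Example 1}

Apply $2H(p)\le H(p_{12})+H(p_{13})+H(p_{23})$ to the uniform distribution on $A$. This is the usual entropy proof of the Loomis--Whitney inequality
\[
2\log\#A\le\log\#A_{12}+\log\#A_{13}+\log\#A_{23}.
\]
The uniform distribution is chosen because it makes the left side largest.

\subsection*{Example 2}

For $H(p_1)+H(p)\le H(p_{12})+H(p_{13})$ a different distribution is appropriate. Let $r(u)$ be the number of points of $A$ with first coordinate $u$, and put
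\[
Z=\sum_{u\in A_1}\sqrt{r(u)},\qquad p(x)=\frac1{Z\sqrt{r(x_1)}}.
\]
Then $p_1(x_1)p(x)=Z^{-2}$ for all $x\in A$. A constant equals its mean, so at \emph{every} point of $A$ we have
\[
\log\frac1{p_1(x_1)}+\log\frac1{p(x)}=H(p_1)+H(p)\le\log\#A_{12}+\log\#A_{13}.
\]
If the last sum is at most $a+b$, every point satisfies $p_1(x_1)\ge N^{-a}$ or $p(x)\ge N^{-b}$. Points of the first kind have at most $N^a$ different first coordinates, and there are at most $N^b$ points of the second kind. This splits $A$.

In general we need no formula for $p$. It is enough to maximize the left side, as in Example~1.

\section{From entropies to dimensions: general statement}\label{sec:general}

\begin{lemma}
Suppose \eqref{ineq} is valid. Let $A$ be a non-empty finite set of $m$-tuples, and let $c_I$ be reals with $\sum_{J\in\cJ}\mu_J\log\#A_J\le\sum_{I\in\cI}\lambda_Ic_I$. Then $A$ has a splitting with $\#A^I_I\le N^{c_I}$ for all $I\in\cI$.
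\end{lemma}

\begin{proof}
By compactness, some distribution $p$ on $A$ maximizes $\Phi(p)=\sum_I\lambda_IH(p_I)$. Fix $x\in A$, let $\delta_x$ be the unit mass at $x$, and put $p^t=(1-t)p+t\delta_x$ for $0\le t\le1$. If $p_I(x_I)>0$, termwise differentiation gives
\[
\frac{d}{dt}H(p^t_I)\Big|_{t=0+}
=\sum_{y:\,p_I(y)>0}\bigl(\delta_{x_I}(y)-p_I(y)\bigr)\log\frac1{e\,p_I(y)}
=\log\frac1{p_I(x_I)}-H(p_I).
\]
If $p_I(x_I)=0$, the extra term $t\log(1/t)$ makes the derivative $+\infty$, which again agrees with the last expression. The right derivative of $\Phi(p^t)$ at $0$ cannot be positive, so
\begin{equation}\label{pointwise}
\sum_I\lambda_I\log\frac1{p_I(x_I)}\le\Phi(p)\le\sum_J\mu_JH(p_J)\le\sum_J\mu_J\log\#A_J\le\sum_I\lambda_Ic_I.
\end{equation}
Hence $x$ belongs to at least one of the sets $A^I=\{z\in A: p_I(z_I)\ge N^{-c_I}\}$. These sets form the required splitting, since at most $N^{c_I}$ values can have probability at least $N^{-c_I}$.
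\end{proof}

\begin{theorem}[Shen]\label{direct}
Suppose \eqref{ineq} is valid. If a set $S\subset\mathbb{R}^m$ and reals $a_I\ge0$ satisfy~\eqref{premise}, then $S$ has a splitting with $\dim_HS^I_I\le a_I$ for all $I\in\cI$.
\end{theorem}

\begin{proof}
Given a sequence of splittings $T=\bigcup_I T^{I,n}$ of one set, define their \emph{limit} by
\[
T^I=\bigcap_k\bigcup_{n\ge k}T^{I,n}.
\]
This is again a splitting: as $\cI$ is finite, every point gets some index $I$ infinitely often.

\textbf{1}. Fix $\eps>0$ and choose $b_J>\dim_pS_J$ with $\sum_J\mu_Jb_J\le\sum_I\lambda_I(a_I+\eps)$. Decompose each $S_J$ into countably many sets as in the definition of packing dimension, with exponent $b_J$. Sort the points $s\in S$ by the unit cube containing $s$ and, for each $J$, by the first set of the decomposition containing $s_J$. This cuts $S$ into countably many non-empty bounded pieces $T$, each satisfying
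\[
\#Q_n(T_J)\le N^{b_Jn}\qquad\text{for all $J\in\cJ$ and all large $n$.}
\]

\textbf{2}. Fix a piece $T$. For each large $n$, apply the lemma to $A=Q_n(T)$ and $c_I=(a_I+\eps)n$. Sending every point where its cube goes, we get a splitting $T=\bigcup_IT^{I,n}$ in which $T^{I,n}_I$ is covered by at most $N^{(a_I+\eps)n}$ cubes of level $n$. Take the limit of these splittings. For every large $k$, the cubes obtained for $I$ at the levels $n\ge k$ cover $T^I_I$. If $d>a_I+\eps$, their total $d$-cost is at most
\[
\sum_{n\ge k}N^{(a_I+\eps-d)n}\longrightarrow0\qquad(k\to\infty).
\]
Thus $\dim_HT^I_I\le a_I+\eps$. Taking the union over all pieces gives a splitting of $S$ with the same bounds.

\textbf{3}. Let $S=\bigcup_IS^{I,n}$ be the splitting so obtained for $\eps=1/n$, and take the limit once more. For every $k$ we have $S^I_I\subset\bigcup_{n\ge k}S^{I,n}_I$, whence $\dim_HS^I_I\le a_I+1/k$. So $\dim_HS^I_I\le a_I$.
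\end{proof}

In~\cite{shen} the hypothesis is also phrased as the inequality \eqref{ineq} for Kolmogorov complexities of $n$-bit strings, with error $O(\log n)$. That form implies validity by the easy half of~\cite{hrsv}. Apply it to strings encoding $n$ independent copies of $\xi$, take expectations and divide by $n$; the expected complexity of $n$ copies of $\xi_I$ is $nH(\xi_I)+O(\log n)$, with entropy measured in bits~\cite[Chapter~7]{suv}.

\section{Equivalence}\label{sec:converse}

\begin{theorem}[Shen]\label{reverse}
Suppose \eqref{ineq} is not valid. Then there are a set $S\subset\mathbb{R}^m$ and reals $a_I>0$ satisfying \eqref{premise} such that no splitting of $S$ has $\dim_HS^I_I\le a_I$ for all $I\in\cI$.
\end{theorem}

\begin{proof}
\textbf{1}. Take a tuple $\xi$ violating \eqref{ineq}. Choose $N\ge2$ large enough to rename the values of each coordinate as digits $0,\ldots,N-1$. By continuity we may perturb the distribution $p$ of $\xi$ so that all $N^m$ tuples of digits have positive probability and \eqref{ineq} still fails. Then $h_K=H(\xi_K)>0$ for every non-empty $K\subset\{1,\ldots,m\}$. Choose $\eps>0$ so small that the numbers $a_I=h_I-2\eps$ are positive and
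\begin{equation}\label{gap}
\sum_J\mu_J(h_J+\eps)\le\sum_I\lambda_Ia_I.
\end{equation}

\textbf{2}. Use independent copies $\xi^{(1)},\xi^{(2)},\ldots$ of $\xi$ as the digits of a random point $X=\sum_{j\ge1}\xi^{(j)}N^{-j}$. Let $\nu$ and $\nu_K$ be the distributions of $X$ and $X_K$. Discard the null event that some coordinate ends in an infinite run of the digit $N-1$. Then the cube $Q_n(X_K)$ and the digits $\xi^{(1)}_K,\ldots,\xi^{(n)}_K$ determine each other. By independence and the strong law of large numbers, almost surely
\[
\frac1n\log\frac1{\nu_K(Q_n(X_K))}=\frac1n\sum_{j=1}^n\log\frac1{p_K(\xi^{(j)}_K)}\longrightarrow h_K.
\]
Hence we can fix $k$ so large that the Borel set $S$ of all points $s$ with
\begin{equation}\label{typical}
N^{-(h_K+\eps)n}\le\nu_K(Q_n(s_K))\le N^{-(h_K-\eps)n}\qquad\text{for all $K$ and all $n\ge k$}
\end{equation}
has $\nu(S)>0$. By the lower bound in \eqref{typical}, the set $S_J$ meets at most $N^{(h_J+\eps)n}$ cubes of each level $n\ge k$. So $\dim_pS_J\le h_J+\eps$, and \eqref{gap} gives \eqref{premise}.

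\textbf{3}. Suppose $T\subset S$ and $\dim_HT_I\le a_I$ for some $I\in\cI$. Put $d=h_I-\eps>a_I$. For any $0<\eta<N^{-dk}$, cover $T_I$ by cubes that meet $T_I$ and have total $d$-cost less than $\eta$. Their levels exceed $k$, so by the upper bound in \eqref{typical} the $\nu_I$-measure of each cube is at most its $d$-cost. The preimage of their union under the $I$-projection is therefore a Borel set that contains $T$ and has $\nu$-measure less than $\eta$. Thus $T$ has outer $\nu$-measure zero. Since $\nu(S)>0$, finitely many such sets cannot cover $S$.
\end{proof}

\subsubsection*{Discussion}

An entropy inequality concerns averages, whereas a splitting must place every point. In~\cite{shen} Romashchenko's theorem bridges this gap. Here the first inequality in \eqref{pointwise} does: for a maximizing distribution, no point is above the average. In the converse, the groups of~\cite{shen} serve to make all projections exactly uniform. Dimension detects only exponential rates, so the approximate uniformity \eqref{typical} is enough, and independent digits provide it for any distribution.

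Neither theorem assumes measurability of the parts, and Theorem~\ref{direct} assumes none of $S$. The counterexample constructed in~\cite{shen} happens to be self-similar, which is not part of the statement and which we do not claim for ours. Ours can be made compact by passing to a compact subset of $S$ of positive measure.

\end{document}
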